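# Iterated Logarithms in the Metropolis Algorithm for Rational Targets

Claude

*Autonomous unpublished manuscript*

We study the nearest neighbor Metropolis chain on $\{1,\dots,n\}^d$, with $d$ fixed, when the target is a ratio of fixed polynomials with nonnegative coefficients. The relaxation time is always of order $n^{a_0}(\log n)^{a_1}(\log\log n)^{a_2}\cdots$, a finite product with rational exponents. Fractional powers and iterated logarithms both occur. In suitable dimensions, decreasing targets give $n^2(\log n)^b$ for every rational $b\ge0$, and $n^2$ times any iterate of the logarithm. An explicit target in the plane needs order $n^2\log n\log\log n$ steps in total variation.

## 1. INTRODUCTION

Let $\mathfrak X=\{1,\dots,n\}^d$ and let $\pi$ be the probability on $\mathfrak X$ proportional to

$$w(x,n)=\frac{P(x_1,\dots,x_d,n)}{Q(x_1,\dots,x_d,n)}.\tag{1.1}$$

Here $P,Q$ are nonzero polynomials with nonnegative coefficients. We call such a function *subtraction-free*. The Metropolis chain moves from $x$ to each neighbor $y$ with probability $\frac1{2d}\min\{1,\pi(y)/\pi(x)\}$, and otherwise holds. If $\beta_1$ is its second eigenvalue and $\mathscr E$ its Dirichlet form, the *relaxation time* is

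$$\tau_n=\frac1{1-\beta_1}=\sup_f\frac{\operatorname{var}(f)}{\mathscr E(f|f)}.$$

In continuous time, the total variation running time lies between $c\tau_n$ and $C\tau_n\log n$. Throughout, $n$ is large, constants depend only on the fixed data, and $\asymp$ means that a ratio is bounded above and below. The $k$th iterate of the logarithm is $\log^{(k)}$.

Diaconis and Saloff-Coste [3, Section 6] analyzed targets of polynomial size on a path. They found order $n^2$ for $\pi(x)\propto x$, and order $n^2\log n$ for a piecewise linear valley. They suggested that order $n^2$ persists on higher-dimensional grids for targets with one maximum and polynomial decay [3, Section 6.2, Remark 2], and they left multimodal grids for later study. The following examples show how much changes in higher dimensions.

**THEOREM 1.1.** *Let $a\ge2$ be rational, and let $g(n)$ be one of the following:*

(i) *$n^a(\log n)^b$, with $b$ rational, and $b\ge0$ if $a=2$;*

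(ii) *$n^a\log^{(k)}n$, with $k\ge2$.*

*Then there are a dimension $d$ and a subtraction-free $w$, independent of $n$ and strictly decreasing in every coordinate, for which $\tau_n\asymp g(n)$.*

It is not surprising that a single peak can hide a bottleneck. The unexpected feature is the form of the answers. One fixed rational function gives $n^2\sqrt{\log n}$, and another gives $n^2\log\log\log n$. The second theorem shows that no further kinds of factor arise, however many modes there are.

**THEOREM 1.2.** *For every $d$ and every subtraction-free target* (1.1), *there are an integer $k$ and rational numbers $a_0\ge2,a_1,\dots,a_k$ such that*

$$\tau_n\asymp n^{a_0}(\log n)^{a_1}(\log^{(2)}n)^{a_2}\cdots(\log^{(k)}n)^{a_k}.$$

This rules out irrational exponents, oscillating orders, and factors such as $e^{\sqrt{\log n}}$. If $\tau_n/n^2$ is unbounded, it grows at least as fast as some iterated logarithm, and by Theorem 1.1 that statement cannot be improved.

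On a path, Hardy's inequality gives the relaxation time of any target up to a constant; see Miclo [11]. The closest work on grids is by Saloff-Coste and Uluatam [12]. They use paths to treat several families of targets, mostly in the plane, and they note the lack of a higher-dimensional version of the unimodal bound in [3].

Two other comparisons are useful. Iterated logarithms are familiar in the resistance of wedges whose profile already contains a logarithm (T. Lyons [9]). Volumes in a one-parameter semialgebraic family have orders involving only integer powers of a single logarithm (Comte, Lion, and Rolin [1]). We know of no earlier rational targets with fractional powers of $\log n$ or iterated logarithms in their relaxation times, and no earlier result like Theorem 1.2.

Section 2 replaces the grid by an electrical network on dyadic blocks. It also shows that the suggested order $n^2$ is the correct relaxation time when $P$ is a monomial.

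Section 3 gives a planar example and then proves Theorem 1.1.

Section 4 introduces a class of functions closed under summation and maximization. Section 5 shows that the relevant resistances belong to this class, which proves Theorem 1.2. Basic facts on networks are taken from [8].

## 2. GEOMETRIC TOOLS

### 2.1. Dyadic Blocks

For a positive weight $m$ on $\{0,\dots,L\}^d$, put

$$V_m(f)=\min_c\sum_s m(s)(f(s)-c)^2,\qquad D_m(f)=\sum_{s,i}4^{-s_i}m(s)\,(f(s+e_i)-f(s))^2,$$

$$T(m)=4^L+\sup_f\frac{V_m(f)}{D_m(f)}.$$

The sum in $D_m$ is over edges of the box, and $4^{-s_i}m(s)$ is the *conductance* of the edge. All weights used below have comparable values at neighboring points.

**LEMMA 2.1.** *Let $2^{L+1}\le n+1<2^{L+2}$ and*

$$m(s)=2^{s_1+\dots+s_d}\,w(2^{s_1},\dots,2^{s_d},2^L).\tag{2.1}$$

*Then $\tau_n\asymp T(m)$.*

*Proof.* Let $I_k=[2^k,2^{k+1})$ for $k<L$, let $I_L=[2^L,n]$, and let $I_s$ be the set of grid points in $\prod_i I_{s_i}$. Since its coefficients are nonnegative, $w$ changes by a bounded factor when its arguments do. So $I_s$ has weight $\asymp m(s)$, and

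$$\tau_n\asymp\sup_F \frac{V_w(F)}{E(F)},\qquad E(F)=\sum_{x\sim y}w(x,n)(F(x)-F(y))^2.$$

Given $F$, let $f(s)$ be its uniform average on $I_s$. The Poincaré inequality for a box gives $V_w(F)\le Cn^2E(F)+CV_m(f)$. Cauchy–Schwarz along lines in direction $i$ gives

$$(f(s+e_i)-f(s))^2\le \frac{C4^{s_i}}{|I_s|}\sum_{x\sim y\text{ in }I_s\cup I_{s+e_i}}(F(x)-F(y))^2 .$$

Hence $D_m(f)\le CE(F)$, and $\tau_n\le CT(m)$.

Given $f$, let $F$ be the multilinear interpolation of the values $f(s)$ at the points $(2^{s_1},\dots,2^{s_d})$, taken constant in $x_i$ for $x_i\ge2^L$. Then $E(F)\le CD_m(f)$. The mean square of an affine function on an interval of integers is at least a quarter of its square at an endpoint. Using this in each coordinate gives $V_w(F)\ge cV_m(f)$.

Finally, $F(x)=\prod_i(2^{-L}x_i-1)_+$ shows that $\tau_n\ge cn^2$. ∎

### 2.2. Log Concave Weights

The next proof adapts the classical segment argument for convex sets.

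**LEMMA 2.2.** *Suppose $\log m$ is concave and $\Lambda$-Lipschitz on $[0,\ell]^d$. Then on $\{0,\dots,\ell\}^d$,*

$$V_m(f)\le C(d,\Lambda)\,4^\ell D_m(f).$$

*Proof.* Change coordinates to $z_i=\ell-s_i$. By multilinear interpolation, it is enough to prove

$$\min_c\int(F-c)^2m\le C\sum_i\int4^{z_i}(\partial_iF)^2m\,dz.\tag{2.2}$$

With $Z=\int m$, the left side is at most

$$\frac2Z\iint\Big(F(x)-F\big(\tfrac{x+y}2\big)\Big)^2m(x)m(y)\,dx\,dy.$$

Put $z=(1-t)x+ty$ for $0\le t\le\frac12$. Since $\int2^{-z_i}|y_i-x_i|\,dt\le1/\ln2$, the square is at most

$$C\sum_i\int_0^{1/2}2^{z_i}(\partial_iF(z))^2|y_i-x_i|\,dt.$$

If $m$ is largest at $y_*$, concavity gives

$$m(x)m(y)\le m(z)\sqrt{m(y_*)m(y)}\le m(z)\,m\big(\tfrac{y+y_*}2\big).$$

Change variables from $x$ to $z$, at the cost of a factor $2^d$. For fixed $y,z$ we have $|y_i-x_i|\le2\max(y_i,z_i)$, and $x_i\ge0$ forces $ty_i\le z_i$. Thus $\int|y_i-x_i|\,dt\le2z_i$. Also $\int m(\frac{y+y_*}2)\,dy\le2^dZ$. Since $z_i2^{z_i}\le4^{z_i}$, this proves (2.2). ∎

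The function $\log Q(2^{s_1},\dots,2^{s_d},2^L)$ is convex and Lipschitz. Splitting $P$ into monomials therefore writes (2.1) as

$$m=\sum_\alpha m_\alpha,\tag{2.3}$$

where Lemma 2.2 applies to each $m_\alpha$. In particular:

**COROLLARY 2.3.** *If $P$ is a monomial, then $\tau_n\asymp n^2$.*

### 2.3. Steep Fall-off

**LEMMA 2.4.** *Let $S\subset\{0,\dots,L\}^d$. Suppose each point $s$ is given a lattice path $s=s^0,s^1,\dots$ ending at a point $p(s)\in S$, with $m(s)\le C2^{-j}m(s^j)$ for all $j$. Suppose also that $p(s)=s$ on $S$. Then $m(p^{-1}(\sigma))\asymp m(\sigma)$ for $\sigma\in S$, and*

$$\sum_s m(s)\big(f(s)-f(p(s))\big)^2\le C'4^LD_m(f).$$

*Proof.* At most $(2j+1)^d$ points have a given value of $s^j$. This gives the first claim. For the second, use the same count with

$$(f(s)-f(p(s)))^2\le C\sum_j2^{j/2}(f(s^{j+1})-f(s^j))^2,$$

and note that every edge at $\sigma$ has conductance at least $c4^{-L}m(\sigma)$. ∎

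## 3. EXAMPLES

### 3.1. A Target in the Plane

Take $d=2$ and

$$w(x,y)=\frac{x^2}{y(x+y^2)}+\frac{y^2}{x(y+x^2)}.\tag{3.1}$$

Let $H_t^x$ be the law at time $t$ of the continuous time chain started at $x$.

**PROPOSITION 3.1.** *For* (3.1), *$\tau_n\asymp n^2\log n\log\log n$, and for all $t>0$,*

$$\tfrac12e^{-t/\tau_n}\le\max_x\|H_t^x-\pi\|_{TV}\le Ce^{-t/\tau_n}.$$

*Proof.* The first summand has dyadic weight $m_1(s,u)=8^s/(2^s+4^u)$. For $u\le s$ we have $m_1\le m\le2m_1$. The column $\{(s,u):0\le u\le s\}$ has weight $\asymp(1+s)4^s$.

Let $f(s,u)=\log(1+s)$ for $u<s$, and extend $f$ antisymmetrically. Edges touching the diagonal at level $s$ have conductance $\asymp2^{-s}$, and contribute $O(1)$ in all to $D_m(f)$. The other edges contribute $O(\sum_{s\le L}(1+s)^{-1})$. Since $V_m(f)\ge cL4^L(\log L)^2$, we get $T(m)\ge c4^LL\log L$.

Now let $f$ be arbitrary. Let $v_s$ be its $m_1$-mean on column $s$, and let $D_s$ be the energy inside that column. By Lemma 2.2,

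$$\sum_{u\le s}m_1(s,u)(f(s,u)-v_s)^2\le C4^sD_s.\tag{3.2}$$

For $u\le s/2$ we have $m_1(s,u)\asymp4^s$. Compare $v_s$ with $v_{s+1}$ through each edge from $(s,u)$ to $(s+1,u)$ with $u\le s/2$, and sum. This gives

$$\sum_s(1+s)(v_{s+1}-v_s)^2\le CD_m(f).$$

Hence $(v_s-f(0,0))^2\le C(\log L)D_m(f)$. With (3.2) and symmetry, $T(m)\le C4^LL\log L$. Lemma 2.1 gives the order of $\tau_n$.

The lower bound in total variation holds for every reversible chain. For the upper bound we use Nash's argument, as in [2]. The two summands of (3.1) have equal mass, and Corollary 2.3 applies to each. So

$$\|f\|_2^2\le Cn^2\mathscr E(f|f)+4\|f\|_1^2.$$

Therefore $h(t)=\|H_t^x/\pi\|_2^2$ satisfies $h'\le-c(h-4)/n^2$. As $h(0)\le n^C$, we have $h(t_0)\le5$ for some $t_0=O(n^2\log n)=O(\tau_n)$. The spectral gap bounds the distance from then on. ∎

### 3.2. Combs

The general examples are combs. Current leaves a source along one track, branches onto a second family of tracks, then onto a third, and so on until it reaches a sink. Going farther along a track costs resistance, but opens more parallel branches. The best compromise produces the orders in Theorem 1.1.

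Fix a rational $a\ge2$, an integer $k\ge1$, and an integer $q\ge3k+2$ with $aq$ an integer. Put $N=\lfloor L/q\rfloor$. The coordinates are $s_1,\dots,s_k$ and finitely many auxiliary coordinates $z_l$. Write

$$u_j=s_j-3(k+1-j)N.$$

For $0\le j\le k$ and each $l$, choose a symbol $h_{jl}$ from $\{0,N,u_1,\dots,u_j\}$. Define the *widths*

$$W_j(u_1,\dots,u_j)=\prod_l(1+h_{jl}).$$

We use the following sets, each with a linear function $\psi$. All of them include the conditions $z_l\le N$, and $j$ runs from $1$ to $k$.

- *Source.* All $u_i=-N$, and $z_l\le h_{0l}$. Here $\psi=aqN$.
- *Track $j$.* $0\le u_i\le N$ for $i\le j$, $u_i=-N$ for $i>j$, and $z_l\le h_{jl}$. Here $\psi=2s_j$.
- *Ramp $j$.* As for track $j$, but with $-N\le u_j\le0$, and with $u_j$ replaced by $0$ in the bounds $h_{jl}$. Here $\psi=2s_j-u_j$.
- *Sink.* $0\le u_i\le N$ for $i<k$, and $u_k=N$. Here $\psi=aqN$.

For each set, let $\nu$ be the sum of the amounts by which a point violates the listed conditions. For a large fixed integer $\kappa$, define

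$$m=\sum_{\text{sets}}2^{\psi-\kappa\nu}.\tag{3.3}$$

**PROPOSITION 3.2.** *Let $\ell_1,\dots,\ell_k$ be integers in $[1,N/2]$, with $\ell_k=\lfloor N/2\rfloor$. Suppose the numbers*

$$R_j=\frac1{\ell_1\cdots\ell_{j-1}}\sum_{u=0}^{\ell_j-1}\frac1{W_j(\ell_1,\dots,\ell_{j-1},u)},\qquad1\le j\le k,$$

*are all $\asymp R$. Then $T(m)\asymp4^L+2^{aL}W_0R$.*

*Proof.* The number of sites, $R$, and $1/R$ are all at most $N^{O(1)}$. Terms exponentially small in $N$ can therefore be ignored.

A point can be moved into any one of the sets as follows. First lower each $z_l$ until it obeys the bound that applies at the nearest allowed value of $u$. Then move $u$ to that value. Every step lowers $\nu$ by at least $1$ and changes $\psi$ by at most $2$. So Lemma 2.4 applies to each summand of (3.3). Moreover, the summand at any point is at most $2^{-(\kappa-2)\nu}$ times its maximum on the set.

*Lower bound.* Let $\chi_j(u)$ be $1$ for $u\le0$ and $0$ for $u\ge\ell_j$. In between, take $\chi_j(u)-\chi_j(u+1)$ proportional to $1/W_j(\ell_1,\dots,\ell_{j-1},u)$. Put $f=\prod_j\chi_j(u_j)$. This is $1$ on the source and $0$ on the sink, so $V_m(f)\ge c2^{aL}W_0$.

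An edge in direction $s_j$ contributes to $D_m(f)$ only if its lower end has $0\le u_j<\ell_j$ and $u_i<\ell_i$ for all $i$. Consider the summands of (3.3) on such edges.

The source, the sink, and the tracks and ramps of index less than $j$ have $\nu\ge N/2$. They are negligible when $\kappa$ is large. Tracks and ramps of index greater than $j$ give conductance at most $4^{-2N}$. The summand for ramp $j$ is at most that for track $j$.

Track $j$ gives conductance $2^{-\kappa\nu}$. For fixed $u_j=u$, the sum of this over the contributing edges is at most $C\ell_1\cdots\ell_{j-1}W_j(\ell_1,\dots,\ell_{j-1},u)$. Direction $s_j$ thus contributes at most $C/R_j$, and $D_m(f)\le C/R$.

*Upper bound.* Fix a point $o$ of the sink. By Lemma 2.4, it is enough to bound the sum of $2^\psi(f-f(o))^2$ over each set.

In direction $s_j$, conductances are at least $1$ on track $j$ and at least $2^{-u_j}$ on ramp $j$. Auxiliary edges inside any of the sets have conductance at least $4^N$, as do all edges inside the source or sink. Call these last two kinds of edges *strong*.

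A point of a track or ramp has $2^\psi\le4^{(3k+1)N}$, and is joined to $o$ by $O(N)$ edges of conductance at least $1$. A point of the sink is joined to $o$ by $O(N)$ edges of conductance at least $2^\psi4^{-(3k+1)N}$. These sets together contribute at most

$$N^{O(1)}4^{(3k+1)N}D_m(f)\le C4^LD_m(f).$$

It remains to show that the resistance from any source point to $o$ is $O(R)$. We use a random path. For $j<k$, choose $U_j$ independently and uniformly among the integers in $[\ell_j/2,\ell_j]$. Put $U_k=N$. For $j=1,\dots,k$ in turn, raise $u_j$ from $-N$ to $U_j$ along ramp $j$ and track $j$. Before every step, move $z$ along strong edges to a uniformly chosen allowed value. Finish inside the sink.

By Cauchy–Schwarz, the resistance is at most

$$\sum_e\frac{(\text{expected number of uses of }e)^2}{\text{conductance of }e}.$$

The path has length $N^{O(1)}$, so strong edges are negligible. An edge in direction $s_j$ on track or ramp $j$ is used with probability at most $C/(\ell_1\cdots\ell_{j-1}W_j)$. Here $W_j$ is evaluated at $(\ell_1,\dots,\ell_{j-1},(u_j)_+)$. For each value of $u_j$, at most $C\ell_1\cdots\ell_{j-1}W_j$ such edges can be used. So track $j$ contributes $O(R_j)$; for $j=k$ we also use that $W_k$ is nondecreasing. Ramp $j$ contributes a geometric series, bounded by a constant times the first term of $R_j$. ∎

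*Fractional powers.* Write $b=b_0+p/r$ with integers $b_0$, $r\ge2$, and $0\le p<r$. Choose integers $e,e'\ge0$ with $e'-e-p=b_0$. Take $k=2$, $\ell_1=\lfloor N^{p/r}\rfloor$, and

$$W_0=(1+N)^{e'},\qquad W_1=(1+N)^{e+p},\qquad W_2=(1+u_1)^{r-2}(1+N)^{e+1}.$$

Then $R_1\asymp R_2\asymp N^{p/r-e-p}$, so

$$T(m)\asymp4^L+2^{aL}L^b.\tag{3.4}$$

*Iterated logarithms.* Take $W_0=1$ and $W_j=1+u_j$ for $j\ge1$. Define real numbers $x_j>1$ by $x_{j+1}=x_j^{x_j}$ and $x_k=N/2$. Put $\ell_j=\lfloor x_j\rfloor$. Since $\log x_j=x_1\cdots x_{j-1}\log x_1$, every $R_j$ is $\asymp\log x_1$. Since $\log\log x_{j+1}\sim\log x_j$, we have $\log x_1\sim\log^{(k)}N$. So

$$T(m)\asymp2^{aL}\log^{(k)}L.\tag{3.5}$$

### 3.3. Fixed Decreasing Targets

*Proof of Theorem 1.1.* The orders (3.4) and (3.5) cover all the stated cases. We first remove the dependence on $L$, and then make the target decreasing.

Write (3.3) as $m(s;N)$, where $s$ now denotes all the coordinates. Add two coordinates $t,t'$ and put

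$$m'(s,t,t')=m(s;t)\,2^{-\kappa_1|qt-t'|+\kappa_2t'}.$$

Choose the integer $\kappa_1$ large, and then the integer $\kappa_2$ larger. Lemma 2.4 applies to the paths that raise $t'$ to $L$ and then move $t$ to $N$. On the slice $t=N$, $t'=L$, the weight is a multiple of $m$. Restricting a function to the slice does not increase its energy. Extending a function from the slice, constantly in $t,t'$, changes its energy and variance by bounded factors. Hence $T(m')\asymp T(m)$.

All linear forms in the definition of $m'$ have integer coefficients. Also $2^{-\xi_+}\asymp(1+2^\xi)^{-1}$ and $2^{-|\xi|}\asymp(2^\xi+2^{-\xi})^{-1}$. Thus, writing $\sigma=(s,t,t')$, we have $m'(\sigma)\asymp G(2^{\sigma_1},2^{\sigma_2},\dots)$ for a subtraction-free $G$ that does not involve $n$.

Let $K$ exceed the degree of the numerator of $G$. Replace its $i$th variable by a sum $r_i=x_{i1}+\dots+x_{iK}$, and set

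$$w(x)=G(r_1,r_2,\dots)\prod_ir_i^{-K}.$$

This is subtraction-free and strictly decreasing in every coordinate. With $\sigma_i=\max_js_{ij}$, its dyadic weight satisfies

$$m''(s)\asymp m'(\sigma)\,2^{-\sum_{i,j}(\sigma_i-s_{ij})}.$$

Apply Lemma 2.4 to paths that raise each $s_{ij}$ to $\sigma_i$. They end on the diagonal, where $m''\asymp m'$. A step along the diagonal uses $K$ edges, each with conductance comparable to that of the corresponding edge for $m'$. So restriction to the diagonal increases energy by at most a constant factor.

In the other direction, an edge that changes $\sigma_i$ has conductance $4^{-\sigma_i}m''(s)$. So a function of $\sigma$ has $D_{m''}\le CD_{m'}$ and $V_{m''}\asymp V_{m'}$. Hence $T(m'')\asymp T(m')$, and Lemma 2.1 finishes the proof. ∎

## 4. TAME FUNCTIONS

Put $\lambda(x)=\log_2(1+|x|)$, and note that $|\lambda(x)-\lambda(y)|\le\lambda(x-y)$. A *term* is a function of finitely many real variables, built from the variables and rational constants by rational linear combinations and applications of $\lambda$. There are countably many terms, and each is Lipschitz.

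**DEFINITION 4.1.** A real function $F$ of finitely many nonnegative integers is *tame* if its increments between neighboring points are bounded, and there is a finite list of terms $G_j$ such that $\min_j|F-G_j|$ is bounded. A positive function is *regular* if its logarithm to base 2 is tame.

Regular functions are closed under finite sums, products, quotients, maxima and minima, and under $\asymp$. A variable may be replaced by a constant, or by a maximum or minimum of variables.

We need the following consequence of the o-minimality of the real exponential field (Wilkie [13]) and uniform finiteness [4, Chapter 3]. *Given finitely many inequalities between terms in $(u,t)$, where $u$ is one real variable, there is a number $\nu$ with this property: for every $t$, the $u$-axis splits into at most $\nu$ intervals, on each of which each inequality is always true or always false.* Points count as intervals.

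**LEMMA 4.2.** *Let $F(u,t)$ be tame. For each $t$, the $u$-axis splits into boundedly many intervals, on each of which $F$ is within a bounded distance of a single term from its list. The bounds do not depend on $t$.*

*Proof.* Let the integer $C$ bound $\min_j|F-G_j|$ and the increments of $F$ and of all $G_j$. Split the axis so that the graph joining $i$ to $j$ when $|G_i-G_j|\le4C$ is constant on each interval. Terms that are within $C$ of $F$ at consecutive integers of an interval are equal or adjacent in this graph. So all terms used on the interval lie in one component. ∎

The next result is the main one of this section. Its coordinates are modeled on the preparation theorem of Lion and Rolin [7]. Working with logarithms modulo bounded quantities is the viewpoint of Kuhlmann's contraction groups [6].

**PROPOSITION 4.3.** *If $F(u,t)$ is tame, then so are*

$$\max_uF(u,t)\qquad\text{and}\qquad\log_2\sum_u2^{F(u,t)}$$

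*as functions of $(p,p',t)$, where $u$ runs over the integers between $p$ and $p'$.*

*Proof.* Both functions have bounded increments. If one of them has no finite list, there is a sequence of parameters along which its distance from every term tends to infinity.

View this sequence as a single parameter $(p,p',t)$, say with $p\le p'$, in a nonprincipal ultrapower of $\mathbb R$. We use transfer and countable saturation [5]: a countable family of internal sets with the finite intersection property has a common point. In particular, an internal function that is finite throughout an internal set has a standard bound there. Write $x\approx y$ if $x-y$ is finite, and $x\ll y$ if $x/y$ is infinitesimal.

Let $\Gamma_0$ be the countable set of values of terms at $(p,p',t)$. Let $\Gamma$ be the set of numbers at finite distance from some element of $\Gamma_0$. Both are closed under $\lambda$ and rational linear combinations. We obtain a contradiction by showing that the maximum and the logarithm of the sum lie in $\Gamma$. From now on $t$ is suppressed.

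*Charts.* A chart consists of a standard integer $K\ge0$, signs $\epsilon_k$, and numbers $c_0,\dots,c_{K-1},a,b\in\Gamma_0$ with $b-a\ge4$. As $y_K$ runs over $[a,b]$, put

$$y_k=c_k+\epsilon_k(2^{y_{k+1}}-1),\qquad k<K.\tag{4.1}$$

We require throughout that $y_1,\dots,y_K\ge0$, that $p\le y_0\le p'$, and that

$$F(\lfloor y_0\rfloor)\approx c+\sum_{k\le K}q_ky_k\tag{4.2}$$

for a fixed $c\in\Gamma_0$ and fixed rationals $q_k$. The *core* of the chart is the part $a+1\le y_K\le b-1$.

The coordinates are monotone functions of each other, and $y_{k+1}=\lambda(y_k-c_k)$. Two facts will be used.

(A) If $y_j$ changes by $\Delta$, all later coordinates change by $O(\lambda(\Delta))$. If $y_j\in\Gamma$ at a point, all later coordinates lie in $\Gamma$ there.

(B) If $y_j\notin\Gamma$ at a point of the core, this value is infinitely far from the values of $y_j$ at both ends of the chart.

Fact (A) is immediate, as is (B) for $j=K$. For $j<K$, the value of $y_{j+1}$ at the point is infinite, and by (4.1) it changes by at least $1$ on the way to either end. This proves (B).

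*Step 1: every integer $z\in[p,p']\setminus\Gamma$ is a value of $y_0$ in some core.*

Let $r$ bound the nesting depth of $\lambda$ in the list for $F$. Call a number *new* if its absolute value is not $\asymp$ that of any element of $\Gamma$. New numbers are infinite. Start with $y_0=z$. As long as $k<r$ and some $c_k\in\Gamma_0$ makes $y_k-c_k$ new, put $y_{k+1}=\lambda(y_k-c_k)$, and let $\epsilon_k$ be the sign of $y_k-c_k$. Let $K$ be the last index and $y^*$ the last value.

Let $U$ be the intersection of all intervals $[a,b]$ with $a,b\in\Gamma_0$ and $a+2\le y^*\le b-2$. Let $y_K$ vary in $U$, and define the other coordinates by (4.1). If $y^*\in\Gamma$, then $y_K$ moves by a bounded amount. Otherwise $y_K$ stays strictly on one side of each element of $\Gamma$.

We claim that for $k<K$ and $c\in\Gamma$,

$$2^{y_{k+1}}\ll|c|\ \text{ throughout }U,\qquad\text{or}\qquad2^{y_{k+1}}\gg|c|\ \text{ throughout }U.\tag{4.3}$$

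If $k=K-1$ and $y^*\in\Gamma$, this holds because $2^{y^*}$ is new. It also holds whenever $y_{k+1}$ stays strictly on one side of each element of $\Gamma$. Indeed, $y_{k+1}$ is then positive, infinite, and infinitely far from $\lambda(c)$. In turn, (4.1) and (4.3) imply that $y_k$ stays strictly on one side of each element of $\Gamma$. The claim follows by downward induction. In particular $p<y_0<p'$ and $y_1,\dots,y_K>0$ on $U$.

For $k<K$ we now have $|y_k-c|\asymp\max(|c_k-c|,2^{y_{k+1}})$, with the same alternative throughout $U$. Taking $c=0$ gives $y_1\gg y_2\gg\dots\gg y_K$.

Consider an expression $\Phi=c+\sum_{k\ge j}q_ky_k$, with $c\in\Gamma_0$ and $q_j\ne0$. There are three cases.

- If $j<K$, then $|\Phi|\asymp|y_j+c/q_j|$. So $\Phi$ is infinite on $U$. Throughout $U$, $\lambda(\Phi)$ is $\approx y_{j+1}$ or is $\approx$ a constant in $\Gamma_0$.
- If $j=K$ and $y^*\in\Gamma$, then $\Phi$ and $\lambda(\Phi)$ are $\approx$ constants in $\Gamma_0$.
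- If $j=K$ and $y^*\notin\Gamma$, then $\Phi$ is infinite on $U$. If also $K<r$, its value at $y^*$ is not new, so it lies between two positive rational multiples of an element of $\Gamma$. These inequalities persist on $U$, so $\lambda(\Phi)$ is $\approx$ a constant in $\Gamma_0$.

By induction, a term of depth $i\le r$, evaluated at $y_0$, is $\approx c+\sum_{k\le\min(i,K)}q_ky_k$ on $U$. The three cases also show that the difference of two listed terms is finite everywhere on $U$ or nowhere on $U$.

Choose a listed term $G$ with $F(z)\approx G(z)$. On the interval from $z$ to any other value of $y_0$, the listed terms finitely close to $G$ are within a standard distance of it. So at each integer there, $|F-G|$ is either below a fixed standard bound or infinite. Its increments are bounded, so there can be no first integer at which it exceeds the bound. Hence (4.2) holds on $U$.

For each interval $[a,b]$ in the definition of $U$ and each standard integer $C$, consider the points of $[a,b]$ where an inequality required of a chart fails, or where the error in (4.2) exceeds $C$. These internal sets form a countable, downward directed family with empty intersection. By saturation one of them is empty. This gives the chart.

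*Step 2: the maximum.* Let $z$ be a maximizer. If $z\in\Gamma$, then $F(z)\in\Gamma$. Otherwise take a chart from Step 1. Suppose $F(z)\notin\Gamma$, and let $j$ be the first index with $q_j\ne0$. By (A), $y_j\notin\Gamma$ at $z$. By (A) and (B), $F$ is infinitely larger at one end of the chart. This contradicts the choice of $z$.

*Step 3: the sum.* The integers of $[p,p']$ are covered by countably many cores and single points of $\Gamma$. By saturation, finitely many suffice. So one of them carries a part comparable to the whole sum $\Sigma$. If it is a single point, then $\log_2\Sigma\in\Gamma$.

Otherwise, let $\Phi$ be the right side of (4.2). The integrals of $2^\Phi\,dy_0$ over the core and over the whole chart are both $\asymp\Sigma$. Also $|dy_0|\asymp2^{y_1+\dots+y_j}|dy_j|$ for each $j$. Put $q_0'=q_0$, and $q_k'=q_k+1$ for $k\ge1$.

If all $q_k'$ vanish, then $\Sigma\asymp2^c(b-a)$, and we are done. If not, let $j$ be the first index with $q_j'\ne0$. In the variable $y_j$, the integrand is $\asymp2^H$, where

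$$H=c+q_j'y_j+\sum_{k>j}q_ky_k.$$

By (A), its integral over an interval of length at least $1$ is $\asymp2^H$, evaluated at the end where $q_j'y_j$ is largest. Apply this to the core and to the chart. The values of $H$ at the two corresponding ends are finitely close, and so are those of $y_j$. By (B), $y_j\in\Gamma$ at that end of the core. By (A), $H\in\Gamma$ there. Hence $\log_2\Sigma\in\Gamma$. ∎

## 5. GENERAL SUBTRACTION-FREE TARGETS

### 5.1. Ladders

A *ladder* has nodes $(\rho,k)$, with $h$ rails $\rho$ and levels $0\le k\le\ell$. The edge from $(\rho,k)$ to $(\rho,k+1)$ has conductance $a_\rho(k)>0$. The rung from $(\rho,k)$ to $(\sigma,k)$ has conductance $b_{\rho\sigma}(k)>0$.

Let $\bar b_{\rho\sigma}(k)$ be the maximum, over paths of rungs from $\rho$ to $\sigma$ at level $k$, of the smallest conductance on the path. Put $\bar b_{\rho\rho}=\infty$. For an interval $J$ of levels, set

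$$r_\rho(J)=\sum_{k:\,k,k+1\in J}\frac1{a_\rho(k)},\qquad\bar b_{\rho\sigma}(J)=\sum_{k\in J}\bar b_{\rho\sigma}(k).$$

A *link* from $(\rho,k)$ to $(\sigma,k')$ is a choice of an interval $J$ containing $k$ and $k'$. Its *cost* is

$$r_\rho(J)+r_\sigma(J)+1/\bar b_{\rho\sigma}(J).$$

The cost of a chain of links is the largest cost of a link in it.

**LEMMA 5.1.** *Suppose the levels split into at most $\nu$ intervals, on each of which the $a_\rho(k)$ keep a fixed weak order and the $b_{\rho\sigma}(k)$ keep a fixed weak order. Then the resistance between two distinct nodes at level $0$ is comparable to the least cost of a chain of at most $2h\nu$ links joining them. The constants depend only on $h$ and $\nu$.*

*Proof.* Let $f$ have energy $E$, and write $f_\rho(k)=f(\rho,k)$. For a link and any $j\in J$,

$$(f_\rho(k)-f_\sigma(k'))^2\le3(r_\rho(J)+r_\sigma(J))E+3(f_\rho(j)-f_\sigma(j))^2.$$

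If $\rho\ne\sigma$, average over $j$ with weights $\bar b_{\rho\sigma}(j)$, using $\sum_j\bar b_{\rho\sigma}(j)(f_\rho(j)-f_\sigma(j))^2\le hE$. So the resistance across a link is at most a constant times its cost. This gives the upper bound.

For the lower bound, let $R>0$ be less than the least cost. Mark all nodes whose level is an endpoint of one of the intervals. There are at most $2h\nu$ of them. Put $f=1$ on the marked nodes reachable from the first node through marked nodes by links of cost at most $R$. Put $f=0$ on the other marked nodes, which include the second node. It suffices to extend $f$ with energy $O(1/R)$.

An edge between consecutive intervals has marked ends, and contributes at most $2/R$. Now fix one interval $[p,p']$, and number the rails so that $a_1\ge a_2\ge\cdots$ on it. For $\rho\ge2$, choose a parent $\rho'<\rho$ maximizing $\bar b_{\rho\rho'}$ throughout the interval. Use the unknowns $g_1=f_1$ and $g_\rho=f_\rho-f_{\rho'}$.

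The energy on the interval is at most a constant times

$$\sum_{\rho,k}a_\rho(k)(g_\rho(k+1)-g_\rho(k))^2+\sum_{\rho\ge2,\,k}\bar b_{\rho\rho'}(k)g_\rho(k)^2.\tag{5.1}$$

For rail edges, this holds because $f_\rho$ is a sum of functions $g_\sigma$ with $a_\sigma\ge a_\rho$. For a rung with $\sigma<\rho$, write $f_\rho-f_\sigma=g_\rho+(f_{\rho'}-f_\sigma)$. Both $\bar b_{\rho\rho'}$ and $\bar b_{\rho'\sigma}$ are at least $\bar b_{\rho\sigma}$, so induction on $\rho$ applies.

Each $g_\rho$ can now be chosen separately, subject to its end values in $\{0,\pm1\}$. Suppose $\rho\ge2$, and an interval $J\subset[p,p']$ contains an endpoint at which $g_\rho\ne0$. The link between rails $\rho$ and $\rho'$ at that endpoint costs more than $R$. Therefore

$$r_\rho(J)\le R/4\quad\Longrightarrow\quad\bar b_{\rho\rho'}(J)\le2/R.\tag{5.2}$$

If $r_\rho([p,p'])\le R/4$, then $f$ has equal values at the two ends of rail $\rho$, and likewise for its parent. Take $g_\rho$ constant. Otherwise take

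$$g_\rho(k)=g_\rho(p)\Big(1-\frac{4r_\rho([p,k])}R\Big)_++g_\rho(p')\Big(1-\frac{4r_\rho([k,p'])}R\Big)_+.$$

In both cases the first sum in (5.1) is $O(1/R)$ directly, and the second is $O(1/R)$ by (5.2). ∎

### 5.2. Induction on the Dimension

As in decomposition methods for Markov chains [10], we separate relaxation within the summands of (2.3) from exchange between them. Here the exchange must be found up to a constant factor.

Let $I\subset\{1,\dots,d\}$. Let $B$ be a box in which the coordinates indexed by $I$ range over $\{0,\dots,\ell\}$. The other coordinates and $L$ are fixed and form a vector $t$. We allow arbitrary nonnegative integer values of $\ell$ and $t$.

Add one terminal for each $\alpha$, and consider the network with energy

$$E_B(f,v)=D_B(f)+4^{-\ell}\sum_\alpha\sum_{s\in B}m_\alpha(s)(f(s)-v_\alpha)^2.$$

Here $D_B$ is the sum defining $D_m$, taken over the edges of $B$. For $\alpha\ne\beta$, let $R_{\alpha\beta}(B)$ be the resistance between terminals $\alpha$ and $\beta$.

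Eliminating the nonterminal nodes leaves a network with conductances at most $1/R_{\alpha\beta}(B)$. Together with the definition of resistance, this gives

$$\min_fE_B(f,v)\asymp\sum_{\alpha\ne\beta}\frac{(v_\alpha-v_\beta)^2}{R_{\alpha\beta}(B)}.\tag{5.3}$$

If each $v_\alpha$ is the $m_\alpha$-mean of $f$ on $B$, Lemma 2.2 gives

$$E_B(f,v)\le CD_B(f).\tag{5.4}$$

**PROPOSITION 5.2.** *Each $R_{\alpha\beta}(B)$ is a regular function of $(\ell,t)$.*

*Proof.* Each $m_\alpha$ is regular, since $\log_2m_\alpha$ is within a constant of a minimum of integer linear forms. If $I$ is empty, then $R_{\alpha\beta}=4^\ell(m_\alpha^{-1}+m_\beta^{-1})$, which is regular. We continue by induction on $|I|$.

*Reduction to a ladder.* Cover $B$ by the faces

$$B_{ik}=\{s\in B:\ s_i=k,\ s_j\le k\text{ for all }j\in I\},\qquad i\in I,\quad0\le k\le\ell.$$

Each is a box of the same kind, with one free coordinate fewer and with $k$ in place of $\ell$. Give its terminals the values $v_{\alpha ik}$, and define

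$$\begin{aligned}E'={}&\sum\frac{(v_{\alpha ik}-v_{\beta ik})^2}{R_{\alpha\beta}(B_{ik})}+\sum4^{-k}m_\alpha(B_{ik}\cap B_{jk})(v_{\alpha ik}-v_{\alpha jk})^2\\&+\sum4^{-k}m_\alpha(B_{ik})(v_{\alpha ik}-v_{\alpha i,k+1})^2+\sum4^{-\ell}m_\alpha(B_{ik})(v_{\alpha ik}-v_\alpha)^2.\end{aligned}$$

Each sum is over all indices for which its summand is defined. We claim that, for fixed $(v_\alpha)$, the minima of $E'$ and $E_B$ are comparable.

Given $f$, let $v_{\alpha ik}$ be its $m_\alpha$-mean on $B_{ik}$. By (5.4), the energies $E_{B_{ik}}$ sum to at most $CD_B(f)$. By (5.3), this bounds the first sum in $E'$. In the second sum, insert $f(s)$ between the two values, for each $s\in B_{ik}\cap B_{jk}$. In the third, insert $f(s)$ and $f(s+e_i)$ for each $s\in B_{ik}$. In the fourth, insert $f(s)$. This gives $E'\le CE_B$.

Conversely, given the $v_{\alpha ik}$, let $f_{ik}$ minimize $E_{B_{ik}}$. By (5.3), these minima sum to at most $CE'$. Assign $s$ to the face $B_{ik}$, where $k=\max_{j\in I}s_j$ and $i$ is the first index attaining it. Put $f(s)=f_{ik}(s)$.

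Edges whose ends are assigned to the same face are already accounted for. Any other edge $(s,s+e_j)$, with $s$ assigned to $B_{ik}$, has $s_j\in\{k-1,k\}$. Its conductance is at most $4^{1-k}\sum_\alpha m_\alpha(s)$. One of its ends lies in $B_{ik}\cap B_{jk}$, and $s+e_j$ is assigned to $B_{jk'}$ with $k'\in\{k,k+1\}$. For each $\alpha$, bound the difference across the edge through

$$f(s),\quad v_{\alpha ik},\quad v_{\alpha jk},\quad v_{\alpha jk'},\quad f(s+e_j).$$

Bound $f(s)-v_\alpha$ through $v_{\alpha ik}$. Summing gives $E_B\le CE'$, which proves the claim.

The network $E'$ is connected. It is a ladder with one rail for each $(\alpha,i)$ and one infinitely conducting rail for each terminal $\alpha$, except that some rungs are missing. Its finite positive conductances are regular in $(k,\ell,t)$, by induction and Proposition 4.3.

For a large integer $C$, put $\Omega=2^{C(1+\ell+|t|)}$, where $|t|$ is the sum of the entries of $t$. These conductances lie in $[\Omega^{-1},\Omega]$, and the full ladder has at most $\Omega$ edges. So resistances between distinct nodes of $E'$ lie in $[\Omega^{-2},\Omega^2]$. We may therefore give the infinite rails conductance $\Omega^3$ and the missing rungs conductance $\Omega^{-3}$, changing terminal resistances by bounded factors. Now all conductances are regular, and $b_{\rho\sigma}(k)\le Ca_\rho(k)$.

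*Regularity of the resistance.* By Lemma 4.2 and the o-minimality statement before it, the conductances can be changed by bounded factors so that the hypothesis of Lemma 5.1 holds, with $\nu$ independent of $(\ell,t)$. Such a change affects costs and resistances by bounded factors. So $R_{\alpha\beta}(B)$ is comparable to the least cost of a chain with a bounded number of links.

Replace $r_\rho(J)$ in the cost by $\sum_{k\in J}1/a_\rho(k)$. For a link between distinct nodes, this changes the cost by a bounded factor. If $|J|\ge2$, this is because neighboring values of $a_\rho$ are comparable. If $|J|=1$, it is because $\bar b_{\rho\sigma}\le C\min(a_\rho,a_\sigma)$. Links from a node to itself are never needed.

By Proposition 4.3, the new cost is a regular function of $\ell$, $t$ and the endpoints of $J$. Describe $J$ as the smallest interval containing the two levels of the link and two further free levels. The least cost of a chain is then a minimum of regular functions over finitely many sequences of rails and boundedly many integer variables in $[0,\ell]$. Proposition 4.3 shows that it is regular. ∎

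*Proof of Theorem 1.2.* Take $B=\{0,\dots,L\}^d$ and put $Z_\alpha=m_\alpha(B)$. We claim that

$$T(m)\asymp4^L+\max_{\alpha\ne\beta}\ \min(Z_\alpha,Z_\beta)\,R_{\alpha\beta}(B),\tag{5.5}$$

where an empty maximum is $0$.

For the upper bound, let $v_\alpha$ be the $m_\alpha$-mean of $f$, and let $Z_\beta$ be the largest mass. Then

$$V_m(f)\le4^LE_B(f,v)+\sum_\alpha Z_\alpha(v_\alpha-v_\beta)^2.$$

Now use $(v_\alpha-v_\beta)^2\le R_{\alpha\beta}(B)E_B(f,v)$ and (5.4).

For the lower bound, let $f,v$ be arbitrary, and let $c$ be the $m$-mean of $f$. Then

$$\min(Z_\alpha,Z_\beta)(v_\alpha-v_\beta)^2\le2\sum_\gamma Z_\gamma(v_\gamma-c)^2\le4^{L+1}E_B(f,v)+4V_m(f)\le4T(m)E_B(f,v).$$

This proves (5.5).

By Propositions 4.3 and 5.2, $T(m)$ is a regular function of $L$. By Lemma 4.2, $\log_2T(m)$ is within a constant of a single term for all large $L$.

Every term in one variable has the form $\sum_ja_j\lambda^{(j)}(L)+O(1)$ as $L\to\infty$, with finitely many rational $a_j$ and $\lambda^{(0)}(L)=L$. Indeed, if $a_j$ is the first nonzero coefficient of such an expression, applying $\lambda$ gives $\lambda^{(j+1)}(L)+O(1)$. Exponentiate and apply Lemma 2.1. Since $\tau_n\ge cn^2$, we have $a_0\ge2$. ∎

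## 6. FINAL REMARKS

Theorem 1.2 fails if one asks only that the rational function take positive values. On a path, take

$$w(x,n)=1+\frac{n^2}{1+n^2(3x-n)^2(3x-2n)^2}.$$

If $3$ does not divide $n$, then $1\le w\le2$ and $\tau_n\asymp n^2$. If $3$ divides $n$, there are two atoms of weight $1+n^2$, and the test function $f(x)=x$ gives $\tau_n\ge cn^3$.

Theorems 1.1 and 1.2 concern relaxation times. They give lower bounds of the same order in total variation, and upper bounds larger by a factor $\log n$. We have removed that factor only in Proposition 3.1.

The dimension in Theorem 1.1 depends on the order to be realized, and we have not tried to minimize it. The proof of Theorem 1.2 uses compactness and gives no explicit bound on the number of logarithms. It remains to find how many can occur in dimension $d$, and exactly which lists $(a_0,\dots,a_k)$ are possible.
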